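# A Short Proof of the Error Bound for Least Squares Regularization with Output Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the total error bound of Nie and Wang for kernel least squares regularization with Laplace noise. The noise adds exactly its variance to the expected error, and the rest is controlled by adjoining one point to the sample. No privacy argument or concentration inequality is needed. The bound is obtained with its original constant, for a whole interval of parameters $\epsilon$, and with a lower bound of matching order.

## Keywords

Output Perturbation, Least Squares Regularization, Leave-One-Out Analysis, Learning Rate

## 1. Introduction

Adding noise to an output has been a basic tool of differential privacy since [1], and it was applied to regularized learning algorithms in [2]. In [3], Nie and Wang add Laplace noise to a truncated kernel least squares estimator. Their main result, Theorem 3 there, bounds the expected excess error when the regularization parameter $\lambda$ and the privacy parameter $\epsilon$ both depend on the sample size. Their proof, the only one known to us, passes from sensitivity to privacy and from privacy to generalization, and then estimates a four-term error decomposition.

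Generalization can also be deduced directly from stability [4]. For kernel methods, Zhang [5] did so by a leave-one-out argument, which is developed further in [6]. For Lipschitz losses, [7] analyzes output perturbation by comparison with the unperturbed algorithm. Our observation is that for the algorithm of [3] this comparison is an identity. After it, Zhang's argument and one spectral estimate give the whole theorem. These two tools are not new, and both are proved in full below.

The setting is that of [3]. Let $X$ be a compact metric space and $\rho$ a probability measure on $Z=X\times[-M,M]$, with marginal $\rho_X$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ consists of independent draws from $\rho$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, and put

$$\mathcal E(f)=\int_Z(f(x)-y)^2\,\mathrm d\rho,\qquad f_\rho(x)=\mathbb E(y\mid x),$$

so that $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$.

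Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$, and let $K_x=K(x,\cdot)$ and $\kappa^2=\sup_{x,x'}K(x,x')>0$. Then $f(x)=\langle f,K_x\rangle_K$ and $|f(x)|\le\kappa\|f\|_K$ for $f\in\mathcal H_K$. The unperturbed estimator is

$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda m\|f\|_K^2\Big\},\qquad\lambda>0.\tag{1}$$

## 2. Leave-One-Out Inequality

We begin by comparing the expected error of (1) with the approximation error

$$D(\lambda)=\inf_{f\in\mathcal H_K}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\big\}.$$

**Theorem 1** *With $\delta=\kappa^2/(\lambda m)$, we have*

$$\mathbb E_{\mathbf z}\,\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f_\rho)\le D(\lambda)+(2\delta+\delta^2)M^2.$$

*Proof.* Draw one more independent point $(x_0,y_0)$ from $\rho$. Let $u=f_{\mathbf z,\lambda}$, and let $v$ be the minimizer in (1) when the sum starts at $i=0$ and the penalty is still $\lambda m\|f\|_K^2$. The gradients vanish at the minimizers, so

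$$\lambda m\,u=\sum_{i=1}^m(y_i-u(x_i))K_{x_i},\qquad \lambda m\,v=\sum_{i=0}^m(y_i-v(x_i))K_{x_i}.$$

Put $d=v-u$ and $e=y_0-v(x_0)$. Subtracting the two equations and pairing with $d$ gives

$$\lambda m\|d\|_K^2=e\,d(x_0)-\sum_{i=1}^m d(x_i)^2\le\kappa|e|\,\|d\|_K.$$

Hence $|d(x_0)|\le\kappa\|d\|_K\le\delta|e|$. Since $u$ is independent of $(x_0,y_0)$ and $y_0-u(x_0)=e+d(x_0)$,

$$\mathbb E\,\mathcal E(u)=\mathbb E\,(e+d(x_0))^2\le\mathbb Ee^2+(2\delta+\delta^2)\,\mathbb Ee^2.\tag{2}$$

The function $v$ depends symmetrically on the $m+1$ points. By this symmetry and the minimality of $v$, every fixed $f\in\mathcal H_K$ satisfies

$$(m+1)\,\mathbb Ee^2=\mathbb E\sum_{i=0}^m(v(x_i)-y_i)^2\le(m+1)\,\mathcal E(f)+\lambda m\|f\|_K^2.$$

Taking the infimum over $f$ gives $\mathbb Ee^2\le\mathcal E(f_\rho)+D(\lambda)$, and taking $f=0$ gives $\mathbb Ee^2\le M^2$. Use these bounds in the first and second terms of (2), respectively. ∎

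**Remark 1** *This inequality and its leave-one-out method go back to Zhang [5]; see also [6, Section 5.1]. Two optimality equations are also subtracted in [3, Lemma 2], where a point is replaced rather than adjoined, in order to calibrate the noise.*

## 3. Perturbed Learning Algorithm

Let $\pi(t)=\max\{-M,\min\{t,M\}\}$. The algorithm of [3] returns

$$f_{\mathbf z,\mathcal A}(x)=\pi(f_{\mathbf z,\lambda}(x))+b.\tag{3}$$

Here $b$ is a real random variable, independent of $\mathbf z$, with density proportional to

$$\exp\Big(-\frac{\lambda m\epsilon|b|}{2R\kappa^2(\kappa+1)}\Big),\qquad R=\frac M{\sqrt\lambda}.$$

This is the value of $R$ used for Theorems 2 and 3 of [3]. A density proportional to $\exp(-|b|/\beta)$ has mean $0$ and variance $2\beta^2$. Therefore

$$\mathbb Eb=0,\qquad\mathbb Eb^2=\frac{B}{\lambda^3m^2\epsilon^2},\qquad\text{where }B=8M^2\kappa^4(\kappa+1)^2.\tag{4}$$

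Nothing else about the distribution of $b$ will be used.

**Remark 2** *Our results concern the error of (3) and do not rely on the privacy assertion in [3, Proposition 1]. That assertion should be read as applying to the value at one prescribed point, since it fails for the whole function. For example, take $X=\{0,1\}$, $K(x,x')=xx'$ and all $x_i=1$. Then $f_{\mathbf z,\mathcal A}(1)-f_{\mathbf z,\mathcal A}(0)=\sum_iy_i/(m(1+\lambda))$ reveals the sum of the labels exactly. For the private release of whole functions, see [8].*

## 4. Error Analysis for the Perturbed Learning Algorithm

Denote the expected excess error by

$$\mathcal R=\mathbb E_{\mathbf z,\mathcal A}\big(\mathcal E(f_{\mathbf z,\mathcal A})-\mathcal E(f_\rho)\big).$$

Since $b$ is centered and independent of $\mathbf z$, expanding the square gives the identity

$$\mathcal R=\mathbb Eb^2+\mathbb E_{\mathbf z}\big(\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f_\rho)\big).$$

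The last term is nonnegative. Removing $\pi$ cannot decrease it, because $|\pi(t)-y|\le|t-y|$ for $|y|\le M$. So Theorem 1 yields

$$0\le\mathcal R-\mathbb Eb^2\le D(\lambda)+(2\delta+\delta^2)M^2.\tag{5}$$

### 4.1. Estimate for the Approximation Error

For $h\in L^2_{\rho_X}$, let $L_Kh=\int_Xh(x)K_x\,\mathrm d\rho_X\in\mathcal H_K$. The reproducing property gives $\|L_Kh\|_K^2=\langle h,L_Kh\rangle_\rho$. Since $K$ is symmetric and $|K|\le\kappa^2$, the operator $L_K$ is self-adjoint on $L^2_{\rho_X}$ with spectrum in $[0,\kappa^2]$.

From now on we make the regularity assumption of [3], namely $f_\rho\in L_K^r(L^2_{\rho_X})$ for some $r>0$. We write

$$f_\rho=L_K^rg,\qquad g=L_K^{-r}f_\rho,\qquad s=\min\{1,2r\}.$$

The next estimate is a standard one (cf. [9] [10]).

**Proposition 1** *For every $\lambda>0$, we have $D(\lambda)\le\kappa^{4r-2s}\|g\|_\rho^2\,\lambda^s$.*

*Proof.* Take $h=(L_K+\lambda I)^{-1}f_\rho$ and $f=L_Kh$. Then $f_\rho-f=\lambda h$, and by the spectral theorem

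$$D(\lambda)\le\lambda^2\|h\|_\rho^2+\lambda\langle h,L_Kh\rangle_\rho=\lambda\langle h,f_\rho\rangle_\rho\le\|g\|_\rho^2\sup_{0<t\le\kappa^2}\frac{\lambda t^{2r}}{t+\lambda}.$$

As $t+\lambda\ge t^s\lambda^{1-s}$, the fraction is at most $\lambda^st^{2r-s}\le\lambda^s\kappa^{4r-2s}$. ∎

Suppose now that $m^{-2/(3+s)}\le\lambda\le1$. Then $1/m\le\lambda^{(3+s)/2}\le\lambda^{1+s}$, so $\delta\le\kappa^2\lambda^s$ and $\delta^2\le\kappa^4\lambda^s$. By (4), (5) and Proposition 1,

$$\frac B{\lambda^3m^2\epsilon^2}\le\mathcal R\le\frac B{\lambda^3m^2\epsilon^2}+C_0\lambda^s,\tag{6}$$

where

$$C_0=(2\kappa^2+\kappa^4)M^2+\kappa^{4r-2s}\|g\|_\rho^2\le M^2+B+(1+\kappa^{4r-2})\|g\|_\rho^2.\tag{7}$$

The inequality in (7) holds because $2\kappa^2\le1+\kappa^4$ and $4r-2s$ is either $0$ or $4r-2$. Both convergence theorems of [3] follow by substituting into (6).

### 4.2. Learning Rate for a Fixed $\epsilon$

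**Theorem 2** *Assume $f_\rho\in L_K^r(L^2_{\rho_X})$. For $0<\epsilon\le1$ and $\lambda=m^{-2/\min\{4,3+2r\}}$,*

$$\mathcal R\le\Big(\frac B{\epsilon^2}+C_0\Big)\Big(\frac1m\Big)^{\min\left\{\frac12,\frac{4r}{3+2r}\right\}}.$$

*Proof.* Here $\lambda=m^{-2/(3+s)}$, so $\lambda^{-3}m^{-2}=\lambda^s=m^{-2s/(3+s)}$, and $2s/(3+s)$ is the stated exponent. Apply (6). ∎

By (7), this constant is no larger than the constant $C_\epsilon$ of [3, Theorem 2]. That theorem compares the error with $(1+2\epsilon)\mathcal E(f_\rho)$, whereas ours compares it with $\mathcal E(f_\rho)$ itself.

### 4.3. Choice of $\epsilon$ and the Total Error

We come to the main theorem. Its last assertion is Theorem 3 of [3].

**Theorem 3** *Assume $f_\rho\in L_K^r(L^2_{\rho_X})$. Let $1/m\le\epsilon\le1$ and*

$$\lambda=\Big(\frac1{m\epsilon}\Big)^{2/\min\{4,3+2r\}},\qquad\theta=\min\Big\{\frac13,\frac{4r}{3+6r}\Big\}.$$

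*Then*

$$B\,(m\epsilon)^{-2s/(3+s)}\le\mathcal R\le\tilde C\,(m\epsilon)^{-2s/(3+s)},\tag{8}$$

*where*

$$\tilde C=8(1+\sqrt{2\pi})M^2+24M^2\kappa^4(\kappa+1)^2+(\kappa^{4r-2}+\kappa^{4r-4}+2)\|L_K^{-r}f_\rho\|_\rho^2.$$

*For every $\epsilon\in[m^{-\theta},1]$, and in particular for $\epsilon=(1/\sqrt m)^{\theta}$, it follows that*

$$\mathbb E_{\mathbf z,\mathcal A}\big(\mathcal E(f_{\mathbf z,\mathcal A})-\mathcal E(f_\rho)\big)\le\tilde C\Big(\frac1m\Big)^{\min\left\{\frac13,\frac{4r}{3+6r}\right\}}.$$

*Proof.* We have $\lambda=(m\epsilon)^{-2/(3+s)}\in[m^{-2/(3+s)},1]$ and $\lambda^{-3}(m\epsilon)^{-2}=\lambda^s$. Thus (6) reads

$$B\lambda^s\le\mathcal R\le(B+C_0)\lambda^s.$$

The middle term of $\tilde C$ is $3B$, so (7) gives $B+C_0\le\tilde C$. This proves (8).

Finally, $\theta=2s/(3+3s)$. If $\epsilon\ge m^{-\theta}$, then $m\epsilon\ge m^{(3+s)/(3+3s)}$, and hence $(m\epsilon)^{-2s/(3+s)}\le m^{-\theta}$. ∎

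**Remark 3** *The choice printed in [3] is $\epsilon=m^{-\theta/2}$. The final estimate there contains the term $8M^2\epsilon$, which for this choice is of larger order than $m^{-\theta}$. That estimate gives the stated rate for $\epsilon=m^{-\theta}$, which may have been intended. Theorem 3 covers both choices. For $r\ge1/2$, (8) shows that their exact orders of error are $m^{-5/12}$ and $m^{-1/3}$, respectively.*

## 5. Conclusions

The total error bound of [3] follows from the variance of the noise, a comparison of two minimizers and one spectral estimate. The original proof also needs a comparison of two minimizers, the noise variance and two spectral estimates. Its other steps disappear: the privacy of the Laplace mechanism, the passage from privacy to generalization, the four-term decomposition, the uniform bound on the regularizing function, and Hoeffding's inequality with the integration of its tail.

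The elementary analysis of unperturbed ridge regression in [11] also rests on exchangeability, and it gives finer, capacity-dependent bounds. It is stated for a well-specified model, and it uses a bias-variance decomposition, the Sherman-Morrison identity and operator convexity. None of these is needed here, and all $r>0$ are treated together.

The shorter proof also clarifies the role of $\epsilon$. By Theorem 2, the expected error converges to $\mathcal E(f_\rho)$ for each fixed $\epsilon$, so consistency does not require $\epsilon\to0$. By (8), with $\lambda$ chosen as in Theorem 3, $m^{-\theta}$ is the smallest order of $\epsilon$ for which the rate $m^{-\theta}$ holds.
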